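# Sharp limits on non-classical correlations from a quantitative $d$-separation theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henson, Lal and Pusey showed that a causal structure forces the same observable conditional independences in classical, quantum and generalised probabilistic theories. We determine how far this agreement extends from the presence of dependence to its amount. We limit the number of bits at each observed node, and ask for the largest rate of conditional total correlation between $k$ sets of nodes. Firstly, in every causal structure, no theory exceeds the classical rate by a factor greater than $2-2/k$. This factor is optimal for every $k$, and the $d$-separation theorem is the case of rate zero. Secondly, when nothing is conditioned on, quantum theory gains a factor of at most $3/2$, and no smaller constant holds for all $k$. Finally, the quantum gain rests on an exponential separation. Any fixed number $k\ge4$ of parties, whose sources each reach only three of them, can agree on $n$ random bits using $O(\log n)$ broadcast bits. Classical sources need $\Omega(n)$.

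## 1 Introduction

Bell's theorem [1] shows that one causal structure can support different correlations in different physical theories. Henson, Lal and Pusey (HLP) [2] identified a feature that does not depend on the theory. Whatever systems occupy the unobserved nodes, the conditional independences forced on the observed nodes are exactly those given by $d$-separation.

Their theorem is silent as soon as a single path is open, even if that path carries one bit and the variables at its ends carry millions. It is therefore natural to ask for a quantitative version. If a causal structure allows only a little dependence classically, how much can it allow in quantum theory, or in an arbitrary theory?

**Our contribution.** We give each observed node a capacity, and measure the dependence between $X_1,\dots,X_k$ given $Z$ by their total correlation. Let $R_{\mathcal C}$, $R_{\mathcal Q}$ and $R_{\mathcal G}$ be its largest rates in classical, quantum and general theories. For $k=2$ and positive capacities, the HLP theorem says that these rates vanish together. We prove that, over all causal structures and capacities,
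$$\sup\frac{R_{\mathcal G}}{R_{\mathcal C}}=\sup\frac{R_{\mathcal G}}{R_{\mathcal Q}}=2-\frac2k ,$$
and that, for $Z=\emptyset$,
$$\frac32\Big(1-\frac1k\Big)\le\sup\frac{R_{\mathcal Q}}{R_{\mathcal C}}\le\frac32 .$$

The upper bounds come from a weighted form of $d$-separation. Every theory obeys the bounds given by cuts of the graph. Quantum theory also obeys those given by half-integral cuts (for $Z=\emptyset$), and classical theory obeys those given by all fractional cuts. The lower bounds are explicit constructions. The quantum one uses destructive interference to create an exponentially rare event that many parties can detect, although no source reaches more than three of them.

**Related work.** Zhang, Wang and Wolfe [3] extended the HLP theorem to all nested Markov equalities. For two sets of classical variables, Finkelstein *et al.* [4] derived entropic bounds from Evans's $e$-separation [5], whose node-splitting idea we also use. Our cuts are relatives of the trek separators of Sullivant, Talaska and Draisma [6].

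For many parties, Steudel and Ay [7] bounded classical correlations in terms of common ancestors. Chaves, Majenz and Gross [8] proved quantum bounds of this kind for sources measured directly by the parties, and Weilenmann and Colbeck [9] developed entropic methods for general theories. Renou *et al.* [10] proved the quantum Finner inequality used below. Girardin and Gisin [11] gave evidence that no-signalling and independence do not imply it.

Closest to our constructions is the work of Centeno *et al.* [12]. They show that perfect agreement needs a common cause in quantum theory but not in every theory, and they ask for a quantitative form of this principle. None of these works bounds the ratio of non-classical to classical dependence over all causal structures.

**Plan of paper.** Section 2 recalls the framework. Section 3 proves the theory-independent bound and Section 4 the quantum bound. Section 5 shows that both constants are optimal.

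## 2 Generalised Bayesian networks

We use the framework of [2], which builds on [13]. A *generalised DAG* (GDAG) is a directed acyclic graph with node set $V$, of which a subset $O$ is observed. A model in a causal operational-probabilistic theory attaches a system to every edge leaving an unobserved node. To every node, and every value of its observed parents, it attaches a test from the incoming systems to the outgoing ones. Only tests at observed nodes have non-trivial outcomes.

The probability $P(x)$ is that of the closed circuit whose tests and outcomes are selected by $x$. Probabilities of disconnected circuits multiply. Causality means that each system has a unique deterministic effect, which discards it. The distributions obtained from classical theory, quantum theory and arbitrary theories form sets $\mathcal C\subseteq\mathcal Q\subseteq\mathcal G$.

**Theorem 1** (HLP [2, Theorem 22])**.** *For disjoint observed sets $X_1,X_2,Z$, every $P\in\mathcal G$ makes $X_1$ and $X_2$ independent given $Z$ if and only if they are $d$-separated by $Z$.*

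Throughout, alphabets are finite, Hilbert spaces are finite-dimensional, and logarithms are to base 2. We fix a topological order and write $A_{<v}$ for the members of $A$ preceding $v$. The parents of nodes in $U$ form the set $\mathrm{PA}(U)$. For a function $c$ on nodes, $c(U)=\sum_{v\in U}c(v)$, and $0\cdot\infty=0$.

We use two operations on circuits.

1. *Freezing.* Given values $\xi$ for some observed nodes, we may let tests read $\xi$ in place of the actual outcomes of those nodes. This preserves the probability of every outcome string that agrees with $\xi$.
2. *Discarding.* Suppose a set of nodes sends no systems to the remaining nodes, and none of its outcomes is read by them. Summing over its outcomes then amounts to discarding its incoming systems. This follows from causality, one node at a time in reverse order [2, Lemma 20].

**Lemma 2.** *Let $U\subseteq V$ contain all unobserved parents of its nodes, and let $A\subseteq O$ contain the observed nodes of $U\cup\mathrm{PA}(U)$. For an assignment $\xi$ to $A$, let $Q_U(\xi)$ be the probability of the circuit on $U$ selected by $\xi$, with all systems leaving $U$ discarded. Then there are conditional distributions $q_v$ such that*
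$$Q_U(\xi)=\prod_{v\in U\cap O}q_v(\xi_v\mid \xi_{A_{<v}}).$$

*Proof.* By discarding, $Q_{U_{\le v}}=Q_{U_{<v}}$ for unobserved $v\in U$, and $\sum_{\xi_v}Q_{U_{\le v}}=Q_{U_{<v}}$ for observed $v\in U$. Take $q_v=Q_{U_{\le v}}/Q_{U_{<v}}$, or any distribution where the denominator vanishes. ∎

## 3 Extending $d$-separation to amounts of dependence

### 3.1 Rates and cuts

Fix $k\ge2$ and disjoint observed sets $X_1,\dots,X_k,Z$, and put $X=\bigcup_jX_j$. The *conditional total correlation* is
$$T(P)=\sum_jH(X_j|Z)-H(X|Z)=\sum_{j\ge2}I(X_j:X_1\cdots X_{j-1}|Z).$$

**Definition 3** (Rates)**.** A *capacity* is a function $c:V\to[0,\infty]$ that is infinite on unobserved nodes and finite on $X\cup Z$. For $\mathcal S\in\{\mathcal C,\mathcal Q,\mathcal G\}$, let
$$R_{\mathcal S}(c)=\limsup_{n\to\infty}\frac1n\sup\big\{T(P): P\in\mathcal S,\ \text{each } v\in O\text{ has at most }2^{nc(v)}\text{ values}\big\}.$$

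**Definition 4** (Cuts)**.** The *boundary* of $U\subseteq V$ for party $j$ is
$$\partial_jU=(X_j\cup \mathrm{PA}(U))\setminus(U\cup Z).$$
A *fractional cut* consists of random sets $U_1,\dots,U_k$ such that $y(v):=\sum_j\Pr(v\in U_j)\le1$ for all $v$. Its *cost* is
$$\sum_j\mathbb E\,c(\partial_jU_j)+\sum_{z\in Z}c(z)\,(1-y(z)).$$
A *cut* is a fractional cut whose sets are deterministic, and hence disjoint. We write $\kappa(c)$ for the least cost of a cut, and $\lambda(c)$ for the least cost of a fractional cut.

Both minima are finite, since all the sets may be empty. Both are homogeneous in $c$.

**Example 5** ($d$-separation)**.** Let $k=2$ and $c>0$, and let $N$ consist of $X\cup Z$ and its ancestors. By [2, Lemma 19], $d$-separation means that $N$ splits into $U\supseteq X_1$, $U'\supseteq X_2$ and $Z$, with no node of $N$ being both a member or child of $U$ and a member or child of $U'$.

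Given such a split, add to $U$ its children in $Z$, and add the rest of $Z$ to $U'$. This is a cut of cost zero. Conversely, a cut of cost zero covers $N$, and the sets $(U_j\cap N)\setminus Z$ give such a split. Hence $\kappa(c)=0$ exactly when $X_1$ and $X_2$ are $d$-separated by $Z$.

**Example 6** (The triangle)**.** Take three parties of capacity one, with a source for each pair. In a cut of finite cost, only one party can belong to its own set, so $\kappa=2$. Now let $U_j$ be party $j$ and its two sources with probability $1/2$, and empty otherwise. This gives $\lambda\le3/2$.

### 3.2 The general case

**Lemma 7.** *If $P\in\mathcal G$ and $H(v)\le c(v)$ for all $v\in O$, then $T(P)\le\kappa(c)$.*

*Proof.* Take an optimal cut. Its cost is finite, so each $U_j$ contains its unobserved parents. Put
$$A_j=(U_j\cap O)\cup\partial_jU_j\cup Z,\qquad A=\textstyle\bigcup_jA_j .$$
Fix an assignment $\xi$ to $A$, and freeze the inputs of all tests in $\bigcup_jU_j$. Dropping the conditions on outcomes outside $\bigcup_jU_j$ can only increase the probability, and those nodes can then be discarded. What remains is $k$ disconnected circuits, so
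$$P(\xi)\le\prod_jQ_{U_j}(\xi_{A_j}).$$

Let $h(z)=H(z|Z_{<z})$. Take logarithms and average. Lemma 2, Gibbs' inequality and the chain rule give
$$H(A)\ge\sum_j\sum_{v\in U_j\cap O}H(v|(A_j)_{<v})\ge\sum_j\big[H(A_j)-c(\partial_jU_j)-h(Z\setminus U_j)\big].$$
The $U_j$ are disjoint, so $\sum_jh(Z\setminus U_j)=(k-1)H(Z)+h(Z\setminus\bigcup_jU_j)$. Since $h\le c$,
$$\sum_jH(A_j|Z)-H(A|Z)\le\kappa(c).$$
The left side is $\sum_{j\ge2}I(A_j:A_1\cdots A_{j-1}|Z)$. This is at least $T(P)$, because $A_j\supseteq X_j$. ∎

To compare this with classical theory we need two more lemmas. The first combines a chain-rule argument in the style of [7] with linear network coding [14]. The second applies a rounding theorem of Ene, Vondrák and Wu [15].

**Lemma 8** (Proof in Appendix A)**.** *If $P\in\mathcal C$ and $H(v)\le c(v)$ for all $v\in O$, then $T(P)\le\lambda(c)$. Moreover $R_{\mathcal C}(c)=\lambda(c)$.*

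**Lemma 9** (Proof in Appendix A)**.** $\kappa(c)\le(2-2/k)\,\lambda(c)$.

**Theorem 10.** *For every GDAG, all $X_1,\dots,X_k,Z$ and every capacity $c$,*
$$R_{\mathcal C}(c)\le R_{\mathcal Q}(c)\le R_{\mathcal G}(c)\le\kappa(c)\le\Big(2-\frac2k\Big)R_{\mathcal C}(c).$$

*Proof.* A variable with at most $2^{nc(v)}$ values has entropy at most $nc(v)$. Now combine Lemmas 7, 8 and 9. ∎

By Example 5, this contains both directions of Theorem 1. If the sets are $d$-separated, Lemma 7 gives $T=0$. If they are not, then $R_{\mathcal C}=\kappa>0$.

## 4 A stronger bound for quantum theory

In this section $Z=\emptyset$. We use three known inequalities.

The first is a form of Cauchy–Schwarz. Let $f_i\ge0$ be functions of subsets of some variables, and suppose every summed variable is an argument of at least two of them. Summing one variable at a time gives
$$\sum\prod_if_i^{1/2}\le\prod_i\Big(\sum f_i\Big)^{1/2},\tag{1}$$
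where each sum on the right runs over the summed arguments of $f_i$.

The second is the quantum Finner inequality [10]. If parties share independent bipartite quantum states and apply local effects $0\le F_i\le\mathbb 1$, then
$$\Big\langle\bigotimes_iF_i\Big\rangle\le\prod_i\langle F_i\rangle^{1/2}.\tag{2}$$
To see this, purify the sources and let $\rho_i$ be the marginal of party $i$. In the Schmidt bases, the left side is a contraction of the tensors $\rho_i^{1/4}F_i\rho_i^{1/4}$ in which every index occurs twice. Apply (1), and use $\operatorname{Tr}(\rho_i^{1/2}F_i\rho_i^{1/2}F_i)\le\langle F_i\rangle$.

The third is the pinching inequality [16]. If $\Gamma\ge0$ and $N$ projectors $\Pi_J$ sum to the identity, then $\Gamma\le N\sum_J\Pi_J\Gamma\Pi_J$.

**Lemma 11.** *Let $U_1,\dots,U_{2k}\subseteq V$, with no node in more than two of these sets. Assign two of the indices to each party, write $j(i)$ for the party of index $i$, and put $\Delta_i=\partial_{j(i)}U_i$. If $P\in\mathcal Q$ and each $v\in O$ has at most $2^{c(v)}$ values, then*
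$$T(P)\le\frac12\sum_ic(\Delta_i).$$

*Proof.* We may assume that the right side is finite, so every $\Delta_i$ is observed. Put $A_i=(U_i\cap O)\cup\Delta_i$. Split $V$ into the blocks $B_{il}=U_i\cap U_l$ for $i\ne l$, the blocks $B_i$ of nodes lying in $U_i$ alone, and the remainder $W$.

Call a node *private to $i$* if it lies in $W\setminus X$ and in $\Delta_i$, but in no other $\Delta_l$. Let $D$ consist of the nodes of $X\cup\bigcup_i\Delta_i$ that are not private. Every node of $D\setminus X$ lies in at least two of the sets $A_i$. Fix an assignment $\xi$ to $D$, and freeze all inputs from $D$ to $\xi$.

*Step 1: the overlaps become sources.* Consider an edge entering $B_{il}$ from outside. Its tail lies in $\Delta_i\cup\Delta_l$ and in both $A_i$ and $A_l$, so it lies in $D$. Similarly, an edge entering $U_i$ from outside has its tail in $D$ unless that tail is private to $i$.

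After freezing, therefore, $B_{il}$ has no inputs, and its outputs go only to $B_i$, $B_l$ and $W$. We count copies of classical outcomes among these outputs. Let $q_{il}$ be the probability that the outcomes on $D\cap B_{il}$ agree with $\xi$. We may assume $q_{il}>0$, since otherwise $P(\xi)=0$. Conditioned on these events, the blocks $B_{il}$ are independent sources.

Let $\mathcal H_i$ and $\mathcal H_W$ be the spaces that they send to $B_i$ and $W$. The only other inputs of $B_i$ are the nodes private to $i$.

*Step 2: removing the remainder.* The event that all other outcomes on $D$ agree with $\xi$ is an effect $\Gamma$ on $\bigotimes_i\mathcal H_i\otimes\mathcal H_W$. For an assignment $\mu$ to the nodes private to $i$, run $B_i$ alone on input $\mu$ and discard its outputs. Let $E_{i,\mu}$ be the effect on $\mathcal H_i$ for agreement with $\xi$, and put $E_i=\sum_\mu E_{i,\mu}$. For every set $J$ of indices,
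$$\Gamma\le\bigotimes_{i\in J}E_i\otimes\mathbb 1.\tag{3}$$
Indeed, on any input state, split the event according to the values of the nodes private to members of $J$. In each term, freeze those values, drop all conditions outside $\bigcup_{i\in J}B_i$, and discard the other nodes.

Let $\Pi_i$ project onto the eigenspaces of $E_i$ with eigenvalue at most one, and put
$$\Pi_J=\bigotimes_{i\in J}\Pi_i\otimes\bigotimes_{i\notin J}(\mathbb 1-\Pi_i)\otimes\mathbb 1_W.$$
Apply pinching, and bound the term indexed by $J$ using (3) for that same $J$. This gives
$$\Gamma\le4^k\sum_J\Pi_J\Gamma\Pi_J\le4^k\bigotimes_iF_i\otimes\mathbb 1_W,\qquad F_i=E_i\Pi_i+\mathbb 1-\Pi_i .$$
Here $0\le F_i\le\mathbb 1$ and $F_i\le E_i$. Once $\mathcal H_W$ is traced out the sources are bipartite, so (2) gives
$$P(\xi)\le4^k\prod_if_i(\xi)^{1/2},\qquad f_i(\xi)=\langle E_i\rangle\prod_{l\ne i}q_{il}.\tag{4}$$

*Step 3: entropies.* The function $f_i$ is $Q_{U_i}$ summed over the variables in $A_i\setminus D$. It thus depends only on the variables in $A_i\cap D$. By Lemma 2, its total sum is the number of assignments to $\Delta_i$, which is at most $2^{c(\Delta_i)}$.

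Sum (4) over $D\setminus X$ using (1). Then enlarge the $i$th factor by summing over its remaining arguments outside $X_{j(i)}$. We obtain
$$P(x)\le4^k\prod_ig_i(x_{j(i)})^{1/2},\qquad\sum g_i\le2^{c(\Delta_i)}.$$
By Gibbs' inequality, $H(X)\ge\frac12\sum_i[H(X_{j(i)})-c(\Delta_i)]-2k$. This is the claim up to the additive term $2k$. To remove that term, apply the result to $n$ independent copies of the model, divide by $n$, and let $n\to\infty$. ∎

**Theorem 12.** *If $Z=\emptyset$, then $R_{\mathcal Q}(c)\le\frac32R_{\mathcal C}(c)$ for every GDAG, every $k$ and every capacity.*

*Proof.* Take an optimal fractional cut. Put $y_j(v)=\Pr(v\in U_j)$ and $U_j(\theta)=\{v:y_j(v)>\theta\}$. Consider the set of $\theta\in(0,1)$ for which $v\in\partial_jU_j(\theta)$. If $v\in X_j$, its length is $1-y_j(v)$. Otherwise its length is the largest of zero and the differences $y_j(w)-y_j(v)$ over children $w$ of $v$. In both cases it is at most $\Pr(v\in\partial_jU_j)$. Hence
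$$\sum_j\int_0^1c(\partial_jU_j(\theta))\,d\theta\le\lambda(c).$$

Draw $\theta$ uniformly from $(1/3,2/3)$, and give party $j$ the sets $U_j(\theta)$ and $U_j(\theta+1/3)$. A node lying in $m\ge1$ of these two sets has $y_j(v)>m/3$. Since $\sum_jy_j(v)\le1$, no node lies in three sets altogether. Lemma 11 therefore applies, and the mean of its bound is
$$\frac32\sum_j\int_{1/3}^1c(\partial_jU_j(\theta))\,d\theta\le\frac32\lambda(c).$$
Lemma 8 completes the proof. ∎

## 5 Both constants are optimal

### 5.1 From rare events to agreement

For $2\le s\le k$, let $G_{k,s}$ be the GDAG with the following nodes:

1. an unobserved *source* $S_\tau$ for each $s$-element subset $\tau$ of $\{1,\dots,k\}$;
2. an observed *detector* $Y_\sigma$ for each $(s-1)$-element subset $\sigma$, whose parents are the $S_\tau$ with $\tau\supset\sigma$;
3. an observed *message* $M$, whose parents are all the detectors;
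4. observed nodes $X_1,\dots,X_k$, where the parents of $X_j$ are $M$ and the $Y_\sigma$ with $j\in\sigma$.

Take $Z=\emptyset$. Let $c_\delta$ equal $1$ on each $X_j$, $\delta$ on $M$, and $\infty$ elsewhere.

Let $U_j^*$ consist of $X_j$ and all sources and detectors whose label contains $j$. Its boundary is $\{M\}$, and no node lies in more than $s$ of these sets. Choosing $U_j=U_j^*$ with probability $1/s$, and $U_j=\emptyset$ otherwise, gives a fractional cut. By Lemma 8, every $P\in\mathcal C$ satisfies
$$T(P)\le\Big(1-\frac1s\Big)\sum_jH(X_j)+\frac ksH(M).\tag{5}$$

Suppose now that the detectors are binary, and either click or do not. Let $p$ be the probability that all of them click. Let $p_j$ be the probability that all $Y_\sigma$ with $j\in\sigma$ click. The next lemma is an instance of the binning method for common randomness [17].

**Lemma 13.** *Let $\mathcal S$ be $\mathcal Q$ or $\mathcal G$. Suppose there is a positive integer $C$ such that, for all large $n$, some sources and binary detectors allowed in $\mathcal S$ satisfy*
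$$p\ge n^{-C}4^{-n},\qquad p_j\le n^C4^{-n}\quad\text{for all }j.$$
*Then there are distributions in $\mathcal S$ with $X_1=\dots=X_k$ and $H(X_1)=(2-o(1))n$, in which $M$ has $n^{O(1)}$ values. Moreover $R_{\mathcal S}(c_\delta)\ge k-1$ for every $\delta>0$.*

*Proof.* Run $N=n^{C+1}4^n$ independent copies, so that each detector outputs $N$ bits. Party $j$ lists the copies in which all its detectors click. Except with probability $e^{-n}$, some copy is on every list. By Markov's inequality, each list has length at most $L=n^{2C+2}$, except with probability $1/n$.

If all these conditions hold, $M$ chooses uniformly a copy that is on every list and announces its position in each list. Every party then outputs the number of that copy. Otherwise $M$ announces failure, and every party outputs $0$.

The message has at most $L^k+1$ values, and the outputs always agree. Given success they are uniform on $\{1,\dots,N\}$, by symmetry between the copies. Thus $T=(k-1)H(X_1)=(k-1-o(1))\log(N+1)$, while the message has $o(\log N)$ bits. ∎

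### 5.2 Bipartite sources in a general theory

**Theorem 14.** *For every $k\ge2$ and $\delta>0$, the GDAG $G_{k,2}$ satisfies*
$$R_{\mathcal G}(c_\delta)\ge k-1,\qquad R_{\mathcal C}(c_\delta)\le R_{\mathcal Q}(c_\delta)\le\frac k2(1+\delta).$$
*Hence the factor $2-2/k$ in Theorem 10 is optimal, even for comparing general theories with quantum theory.*

*Proof.* For the upper bound, apply Lemma 11 with the sets $U_j^*$ and $\emptyset$ for party $j$.

For the lower bound we specify a theory by generators and a probability rule, a method also used in [12]. The elementary systems are $A_{ij}$ for $i\ne j$. The generators are:

- a deterministic preparation of $A_{ij}A_{ji}$ for each pair;
- a binary detector of type $i$, which consumes one $A_{ij}$ for every $j\neq i$;
- discarding, and all probability distributions as tests on the trivial system.

Tests are the circuits built from these, and their coarse-grainings.

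A closed circuit defines a graph $K$ on its detectors. Two detectors are adjacent if they receive the two halves of one preparation. Each vertex has at most one neighbour of each other type, and none of its own. For a non-empty clique $S$, put
$$w(S)=\sum_{\text{cliques }S'\supseteq S}(-1)^{|S'\setminus S|}(2k)^{k-|S'|}.$$
At most $k^t$ cliques extend $S$ by $t$ vertices, so $w(S)\ge(2k)^{k-|S|}(1-\sum_{t\ge1}2^{-t})=0$. By Möbius inversion, $w$ is the unique solution of
$$\sum_{\text{cliques }S'\supseteq S}w(S')=(2k)^{k-|S|}\quad\text{for all non-empty cliques }S.\tag{6}$$
Fix $\varepsilon>0$. Let each clique fire independently with probability $1-e^{-\varepsilon w(S)}$. A detector clicks when it belongs to a clique that fires. The distributions on the trivial system are sampled independently.

This rule gives every closed circuit a probability distribution, and disconnected circuits are independent. It remains to check causality. For a vertex $v$, the weights $w(S)+w(S\cup\{v\})$ solve (6) on $K-v$, where non-cliques have weight zero. So ignoring the outcome of $v$ gives exactly the distribution for $K-v$. Ignoring the outcome of any observation-test therefore deletes its detectors from the graph, which is also the result of discarding its inputs. The deterministic effect is thus unique.

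In $G_{k,2}$ the graph $K$ is complete on $k$ vertices. By (6), $p\ge1-e^{-\varepsilon}$ and $p_j\le\varepsilon(2k)^{k-1}$. Take $\varepsilon=4^{-n}$ and apply Lemma 13. ∎

### 5.3 Tripartite quantum sources

We first construct the amplitudes. Fix $n$. A *scheme* on a set $S$ of parties consists of variables with values in $\{0,\dots,n\}$, each owned by one party, and real-valued *factors*. Each factor has a *scope* of two or three parties, and depends only on variables owned by those parties. Factors with a three-party scope take values in $\{0,1\}$.

One variable $a$ is called the *control*. Let $\Phi$ be the product of all factors, summed over all variables except $a$. Let $\Phi_j$ be the product of the factors whose scope contains $j$, summed over all variables owned by $j$ except $a$. Thus $\Phi_j$ is a function of $a$ and the other parties' variables.

**Lemma 15.** *For $|S|\ge2$ and $A\in S$, there is a scheme whose control $a$ is owned by $A$, such that:*

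1. *$\Phi=2^{-a}$;*
2. *$|\Phi_j|\le2^{-a}$ everywhere, for every $j\in S$;*
3. *$\Phi_A=2^{-a}\chi$, where $\chi$ is a $\{0,1\}$-valued function of variables not owned by $A$.*

*The numbers of variables and factors depend only on $|S|$, and all factors are bounded by $2$ in absolute value.*

*Proof.* For $|S|=2$, take the single variable $a$ and the single factor $2^{-a}$, with scope $S$.

For $|S|\ge3$, choose $B\in S\setminus\{A\}$. By induction, take a scheme on $S\setminus\{B\}$ with control $a'$ owned by $A$. Take also a scheme on $S\setminus\{A\}$, with separate variables, whose control $b$ is owned by $B$. Mark the quantities of these two schemes with one and two primes respectively.

Form their union and add a new control $a$, owned by $A$. Writing $[\,\cdot\,]$ for an indicator, add the factor
$$\mu(a,a',b)=[a'+b=a]-2\,[a'+b=a+1,\ a'\ge1,\ b\ge1]$$
with scope $\{A,B\}$. For every other party $j$, add the factor $[a'+b\ge a]$ with scope $\{A,B,j\}$. These indicators equal one wherever $\mu\ne0$.

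The key identity is
$$\sum_{a'}\mu(a,a',b)\,2^{-a'}=2^{-a}[b=0].\tag{7}$$
For $b=0$, only $a'=a$ contributes. For $1\le b\le a$, the sum is $2^{-(a-b)}-2\cdot2^{-(a+1-b)}=0$. For $b>a$, there are no terms. By symmetry, (7) also holds with $a'$ and $b$ exchanged. (This is the cancellation behind the edge modes of the Su–Schrieffer–Heeger chain [18].)

It follows that
$$\Phi=\sum_{a',b}\mu\,2^{-a'-b}=2^{-a},\qquad\Phi_A=2^{-a}[b=0]\,\chi',\qquad\Phi_B=2^{-a}[a'=0]\,\chi''.$$
For any other party $j$,
$$|\Phi_j|=[a'+b\ge a]\,|\Phi_j'\Phi_j''|\le[a'+b\ge a]\,2^{-a'-b}\le2^{-a}.\qquad∎$$

**Theorem 16.** *For every $k\ge3$ and $\delta>0$, the GDAG $G_{k,3}$ satisfies*
$$R_{\mathcal Q}(c_\delta)\ge k-1,\qquad R_{\mathcal C}(c_\delta)\le\frac k3(2+\delta).$$
*Hence the supremum of $R_{\mathcal Q}/R_{\mathcal C}$ for $k$ parties is at least $\frac32(1-1/k)$, and the constant in Theorem 12 is optimal.*

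*Proof.* The classical bound is (5).

For the quantum bound, apply Lemma 15 to all $k$ parties and fix $a=n$. Let $u_j$ be the tuple of remaining variables owned by $j$. It takes $n^{O(1)}$ values, where implicit constants depend only on $k$. For a pair $\sigma$ or triple $\tau$, let $t_\sigma$ or $t_\tau$ be the product of the factors with that scope. For $\tau=\{i,j,l\}$ and $\sigma=\{i,j\}$, define
$$|\psi_\tau\rangle=\sum_{u_i,u_j,u_l}t_\tau(u_i,u_j,u_l)\,|u_iu_j\rangle|u_iu_l\rangle|u_ju_l\rangle,\qquad|\phi_\sigma\rangle=\sum_{u_i,u_j}t_\sigma(u_i,u_j)\,|u_iu_j\rangle^{\otimes(k-2)}.$$
Since $\Phi\ne0$ and $t_\tau$ is $\{0,1\}$-valued, we have $1\le\|\psi_\tau\|^2\le n^{O(1)}$. Choose $\nu=n^{O(1)}$ that is at least $1$ and at least every $\|\phi_\sigma\|^2$.

The source $S_\tau$ prepares the normalisation of $|\psi_\tau\rangle$, and sends each register to the detector of the corresponding pair. The detector $Y_\sigma$ receives $k-2$ registers, and clicks on the effect $|\phi_\sigma\rangle\langle\phi_\sigma|/\nu$.

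Contract the vectors $\psi_\tau$ for $\tau\ni j$ with the vectors $\phi_\sigma$ for $\sigma\ni j$. The detector $\{i,j\}$ forces all sources containing $i$ and $j$ to use the same $(u_i,u_j)$. These detectors connect all the sources containing $j$, so a single tuple $u=(u_1,\dots,u_k)$ is used throughout. The vector left on the unmeasured registers of these sources is
$$\sum_{(u_i)_{i\ne j}}\Phi_j\bigotimes_{\{i,l\}\not\ni j}|u_iu_l\rangle .$$
Its terms are orthogonal, there are $n^{O(1)}$ of them, and $|\Phi_j|\le2^{-n}$. All normalising denominators are at least one. Therefore $p_j\le n^{O(1)}4^{-n}$.

Contracting all sources with all detectors likewise forces a single tuple $u$, and gives $\Phi=2^{-n}$. Hence
$$p=4^{-n}\,\nu^{-\binom k2}\prod_\tau\|\psi_\tau\|^{-2}\ge n^{-O(1)}4^{-n}.$$
Lemma 13 now applies. ∎

**Corollary 17.** *Fix $k\ge4$. In $G_{k,3}$, quantum sources achieve $X_1=\dots=X_k$ with $H(X_1)\ge n$ using a message of $O(\log n)$ bits. With classical sources, $X_1=\dots=X_k$ requires $H(M)\ge(1-3/k)H(X_1)$.*

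*Proof.* The first claim follows from Lemma 13 and the construction above. For the second, put $T=(k-1)H(X_1)$ in (5). ∎

Without $M$, no node of $G_{k,3}$ is an ancestor of more than three parties. Quantum theory then forbids agreement on even one uniform bit [12]. Corollary 17 shows that the classical entropic form (5) of this principle nevertheless fails in quantum theory, by an unbounded amount.

## 6 Conclusions

The theory-independence of $d$-separation is the zero case of a bound that holds in every causal structure. For $k$ sets of observed nodes, a change of physical theory can multiply the largest rate of conditional total correlation by at most $2-2/k$, and this is sharp. Without conditioning, the best constant for quantum theory that is independent of $k$ is $3/2$. Neither lower bound needs intermediate unobserved nodes.

Two questions about quantum theory remain open. For fixed $k\ge3$ and $Z=\emptyset$, we have placed the largest quantum gain between $\frac32(1-1/k)$ and $\min\{3/2,\,2-2/k\}$, but have not found its value. We also do not know whether conditioning on a non-empty $Z$ can raise it above $3/2$.

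## References

[1] J. S. Bell, On the Einstein Podolsky Rosen paradox, *Physics* **1**, 195 (1964).

[2] J. Henson, R. Lal and M. F. Pusey, Theory-independent limits on correlations from generalised Bayesian networks, *New J. Phys.* **16**, 113043 (2014); arXiv:1405.2572.

[3] X. Zhang, Y. Wang and E. Wolfe, On the physics of nested Markov models: a generalized probabilistic theory perspective, arXiv:2411.11614.

[4] N. Finkelstein, B. Zjawin, E. Wolfe, I. Shpitser and R. W. Spekkens, Entropic inequality constraints from $e$-separation relations in directed acyclic graphs with hidden variables, UAI 2021; arXiv:2107.07087.

[5] R. J. Evans, Graphical methods for inequality constraints in marginalized DAGs, IEEE MLSP 2012.

[6] S. Sullivant, K. Talaska and J. Draisma, Trek separation for Gaussian graphical models, *Ann. Statist.* **38**, 1665 (2010).

[7] B. Steudel and N. Ay, Information-theoretic inference of common ancestors, *Entropy* **17**, 2304 (2015).

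[8] R. Chaves, C. Majenz and D. Gross, Information-theoretic implications of quantum causal structures, *Nat. Commun.* **6**, 5766 (2015).

[9] M. Weilenmann and R. Colbeck, Analysing causal structures in generalised probabilistic theories, *Quantum* **4**, 236 (2020).

[10] M.-O. Renou, Y. Wang, S. Boreiri, S. Beigi, N. Gisin and N. Brunner, Limits on correlations in networks for quantum and no-signaling resources, *Phys. Rev. Lett.* **123**, 070403 (2019).

[11] A. Girardin and N. Gisin, Violation of the Finner inequality in the four-output triangle network, arXiv:2306.05922.

[12] D. Centeno, A. Coquet, M. Ciudad Alañón, L. Tendick, M.-O. Renou and E. Wolfe, A missing causal principle: Coordination, arXiv:2605.03132.

[13] G. Chiribella, G. M. D'Ariano and P. Perinotti, Probabilistic theories with purification, *Phys. Rev. A* **81**, 062348 (2010).

[14] R. Koetter and M. Médard, An algebraic approach to network coding, *IEEE/ACM Trans. Netw.* **11**, 782 (2003).

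[15] A. Ene, J. Vondrák and Y. Wu, Local distribution and the symmetry gap: approximability of multiway partitioning problems, SODA 2013; arXiv:1503.03905.

[16] M. Hayashi, Optimal sequence of quantum measurements in the sense of Stein's lemma in quantum hypothesis testing, *J. Phys. A* **35**, 10759 (2002).

[17] R. Ahlswede and I. Csiszár, Common randomness in information theory and cryptography II: CR capacity, *IEEE Trans. Inf. Theory* **44**, 225 (1998).

[18] W. P. Su, J. R. Schrieffer and A. J. Heeger, Solitons in polyacetylene, *Phys. Rev. Lett.* **42**, 1698 (1979).

## A Proofs of the comparison lemmas

*Proof of Lemma 8.* For $r:V\to[0,\infty)$, and $h$ on $Z$ with $0\le h\le c$, put
$$\gamma_j=\min_{U\subseteq V}\big[r(U)+c(\partial_jU)+h(Z\setminus U)\big],\qquad F(r,h)=\sum_j\gamma_j-r(V)-(k-1)h(Z).$$
Replace each minimum by an expectation over a random set $U_j$ whose boundary has finite capacity. The expression becomes
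$$\sum_j\mathbb E\,c(\partial_jU_j)+\sum_vr(v)(y(v)-1)+\sum_zh(z)(1-y(z)).$$
Its supremum over $r$ and $h$ is the cost of the fractional cut if $y\le1$, and is infinite otherwise. Linear programming duality therefore gives $\max F=\lambda(c)$.

*Upper bound.* A classical model is a Bayesian network [2, Lemma 18]. We may thus write each node $v$ as a function of its parents and an independent noise variable $\epsilon_v$. Take
$$r(v)=I(XZ:\epsilon_v|\epsilon_{V_{<v}}),\qquad h(z)=H(z|Z_{<z}).$$
Then $r(V)=H(XZ)$ and $h(Z)=H(Z)$. By independence, conditioning on further noise variables can only increase the mutual information of $XZ$ with $\epsilon_v$. The chain rule then gives $I(X_jZ:\epsilon_U)\le I(XZ:\epsilon_U)\le r(U)$.

Each $v\in U$ is determined by $\epsilon_U$, $\partial_jU$ and $Z_{<v}$, and $X_j\subseteq U\cup\partial_jU$. Hence
$$H(X_jZ|\epsilon_U)\le c(\partial_jU)+h(Z\setminus U).$$
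So $H(X_jZ)\le\gamma_j$, and
$$T=\sum_jH(X_jZ)-H(XZ)-(k-1)H(Z)\le F(r,h)\le\lambda(c).\tag{8}$$

*Achievability.* Take optimal $r,h$ and a large integer $m$. Let node $v$ generate $\lfloor mr(v)\rfloor$ source symbols. Give it $\lfloor mh(v)\rfloor$ slots if $v\in Z$, and $\lfloor mc(v)\rfloor$ slots otherwise.

For each $j$, take a largest family of directed paths to $X_j\cup Z$ that start from distinct source symbols and occupy distinct slots at each node. By the max-flow min-cut theorem, its size is the least cost of a set of symbols and nodes blocking all such paths. Here a symbol costs one, and a node costs its number of slots.

Given a blocking set, let $U$ consist of the nodes that reach $X_j\cup Z$ without meeting a blocked node. All symbols generated in $U$ are blocked, as are all nodes of $\partial_jU$ and of $Z\setminus U$. The family therefore has at least $m\gamma_j-2|V|$ paths.

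At nodes of infinite capacity, keep only as many slots as there are source symbols in total. Fill each slot with a linear combination of its node's source symbols and its parents' slots, using indeterminate coefficients. Routing along the $j$th family is one choice of coefficients. So the map from source symbols to the slots of $X_j\cup Z$ has a minor, of order the size of that family, which is a non-zero polynomial over $\mathbb F_2$. Over a large enough field $\mathbb F_{2^\ell}$, one choice of coefficients makes all $k$ minors non-zero.

Take the source symbols to be independent and uniform, and let the value of each node be the contents of its slots. This is a classical model in which $v$ has at most $2^{m\ell c(v)}$ values. It satisfies
$$H(X_jZ)\ge\ell(m\gamma_j-2|V|),\qquad H(XZ)\le m\ell\, r(V),\qquad H(Z)\le m\ell\, h(Z).$$
By the identity in (8), $T\ge m\ell\,(\lambda(c)-2k|V|/m)$. Let $m\to\infty$. ∎

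*Proof of Lemma 9.* We use the following form of [15, Theorem 2.2]. Let $g\ge0$ be a submodular function on a finite set containing terminals $t_1,\dots,t_k$. Let $S_j\ni t_j$ be random subsets with $\sum_j\Pr(v\in S_j)=1$ for all $v$. Then some partition $(S_j')$ with $t_j\in S'_j$ satisfies
$$\sum_jg(S_j')\le\Big(2-\frac2k\Big)\sum_j\mathbb E\,g(S_j).$$
The theorem is stated there for the Lovász extension of $g$. That extension is the convex closure of $g$, so its value at the marginals of $S_j$ is at most $\mathbb E\,g(S_j)$.

Add to the graph terminals $t_j$ with $\mathrm{PA}(t_j)=X_j$, and put $\beta(U)=c(\mathrm{PA}(U)\setminus(U\cup Z))$. This function is submodular, with values in $[0,\infty]$, because each indicator $[v\in U\cup\mathrm{PA}(U)]-[v\in U]$ is submodular. Define
$$g(S)=\min\big\{\beta(U)+c(S\cap Z)-c(U\cap Z)\ :\ U\subseteq S,\ U\text{ contains every terminal in }S\big\}.$$
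This is finite and non-negative. It is submodular, since the union and intersection of minimisers for $S$ and $S'$ are admissible for $S\cup S'$ and $S\cap S'$.

For a partition $(S'_j)$ with $t_j\in S'_j$, the minimisers with their terminals removed form a cut of cost $\sum_jg(S'_j)$. This sum is therefore at least $\kappa(c)$.

Now take an optimal fractional cut and put $S_j=U_j\cup\{t_j\}$. Enlarge $S_1$ at random, so that each node $v\in V$ is newly added with probability $1-y(v)$. Using $U_j\cup\{t_j\}$ in the definition of $g$ gives $\sum_j\mathbb E\,g(S_j)\le\lambda(c)$. The quoted theorem now gives the result. ∎
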